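# A scale-invariant approximation hierarchy for polynomial optimisation with coefficient-free degree bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study certificates of positivity on subsets of the positive orthant described by polynomial inequalities. The hierarchy of Dickinson and Povh multiplies by a power of the sum of the variables, and the level it needs depends on the sizes of the coefficients. We construct a different multiplier from coefficientwise upper bounds on the data, called envelopes.

Suppose that there are $n$ variables and that the degrees of the envelopes sum to $d$. Consider the polynomials within a given envelope which stay positive when they and the constraints are perturbed by $\varepsilon$ relative to the envelopes. A single multiplier certifies all of them in degree $O(nd\,\varepsilon^{-1}\log(2/\varepsilon))$. The implied constant is absolute, the feasible set may be unbounded, and infinitely many constraints may share an envelope. The logarithm is not needed in the unconstrained case. Apart from the logarithm, the bound cannot be improved for one variable or for one envelope.

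**Keywords** polynomial optimisation; Pólya's theorem; approximation hierarchy; scaling; backward error; log-concavity

**Mathematics Subject Classification (2020)** 90C23; 90C05; 14P10; 52A40

## 1 Introduction

A lower bound for a polynomial optimisation problem is a proof that some polynomial $h$ is nonnegative on the feasible set. Dickinson and Povh [9, 10], extending Pólya's theorem [20], proposed searching for proofs of the form

$$(x_1+\dots+x_n)^N h=g_0+\sum_j g_jf_j, \tag{1}$$

where the $f_j$ are the constraints and the $g_j$ have nonnegative coefficients. Their hierarchy has two attractive features. The multiplier is fixed in advance, so $h$ may be a decision variable in a linear problem. Also, a conic constraint can be treated as an infinite family of inequalities, and the order of a positive semidefinite block then stays the same at every level.

The multiplier in (1), however, ties the hierarchy to one choice of units. It is pointed out in [9, Subsection 7.1], using [8], that the approximations change when the variables are rescaled. Choosing the best scaling does not solve this problem. A univariate quartic can require an arbitrarily high level under every scaling, although it stays positive when its coefficients are changed by ten per cent (Example 7.1). On an unbounded problem, every level may fail to give a finite bound (Example 7.3).

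Rates of convergence are known for this hierarchy [17], for other linear hierarchies [14] and for sum-of-squares hierarchies [22], with constants that depend on the instance. We ask whether the level can instead be fixed from the number of variables, the degrees and the relative accuracy of the data alone, while keeping both features above.

### 1.1 Contribution

We show that it can, and that only the multiplier in (1) has to change. The new multiplier depends on upper bounds for the absolute values of the coefficients, and it commutes with scalings.

The main result is Theorem 2.2. At level $r$ the certificates have degree at most $2r(n+1)d$. They cover every polynomial within its envelope whose positivity survives perturbations of size $O(\log r/r)$ relative to the envelopes. Under a penalty-type hypothesis the error is $O(1/r)$. The constants do not depend on the coefficients, the number of monomials or the geometry of the feasible set.

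The proof rounds any solution of the dual problem to a probability measure on nearly feasible points (Theorem 4.1). Section 5 applies this to optimisation, and Section 6 gives lower bounds on the degree. The general results concern the open orthant. Subsection 5.2 treats the closed orthant in the homogeneous setting of [9].

### 1.2 Notation

Let $\mathbb R^n_{++}$ be the open positive orthant and $\mathbb R_+[x]$ the set of polynomials with nonnegative coefficients. For $f=\sum_a f_ax^a$ put $|f|=\sum_a|f_a|x^a$. We say that $f$ is *dominated* by $u$ if $u-|f|\in\mathbb R_+[x]$.

The Newton polytope of a polynomial is the convex hull of its exponents. We write $\operatorname{ri}$ for relative interior and $e^\xi$ for the componentwise exponential. Integrals over affine subspaces use Lebesgue measure on the subspace.

A random vector is *log-concave* if it has a log-concave density. We need the following classical facts, due respectively to Prékopa, Grünbaum and Borell.

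**Theorem 1.1** (see [16]).

i. *A nonconstant real affine function of a log-concave random vector is log-concave.*

ii. *A log-concave real random variable $X$ satisfies $\mathbb P(X\ge \mathbb EX)\ge 1/e$.*

iii. *There is an absolute constant $C_0$ such that every such $X$ satisfies $\mathbb E|X|^j\le (C_0\,j\,\mathbb E|X|)^j$ for all integers $j\ge1$.*

### 1.3 Cones and envelopes

Fix $m\ge0$ and nonzero polynomials

$$u_i=\sum_{a\in A_i}c_{ia}x^a\qquad(i=0,\dots,m),$$

with all $c_{ia}>0$. We call them *envelopes*, exclude the trivial case in which they are all monomials, and put $d=\sum_{i=0}^m\deg u_i$.

For $i=1,\dots,m$ let $\mathcal F_i$ be any set of polynomials dominated by $u_i$. Define

$$
\begin{aligned}
v(x)&=\sup\big(\{0\}\cup\{-f(x)/u_i(x)\mid 1\le i\le m,\ f\in\mathcal F_i\}\big),\\
\mathcal Y(\varepsilon)&=\{x\in\mathbb R^n_{++}\mid v(x)\le\varepsilon\},\\
\mathcal G&=\{h\in\operatorname{span}\{x^a\mid a\in A_0\}\mid h\ge0\text{ on }\mathcal Y(0)\}.
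\end{aligned}
$$

Thus $\mathcal Y(0)$ is the feasible set, and $\mathcal G$ is the cone to be approximated.

*Remark 1.2.* For finitely many constraints one may take $\mathcal F_i=\{f_i\}$ and $u_i=|f_i|$. Then $v(x)$ is the least relative change in the coefficients that makes $x$ feasible. This is the componentwise backward error in the sense of Oettli and Prager [19].

*Remark 1.3.* The constraint that $G(x)=\sum_aG_ax^a$ be positive semidefinite corresponds to the family $\{z^{\mathsf T}G(x)z\mid\|z\|_2=1\}$. It has the single envelope $\sum_a\|G_a\|_2\,x^a$.

## 2 Approximation hierarchy for $\mathcal G$

Fix an integer level $r\ge2$ and a real parameter $K\ge1$. Put

$$s=r(n+1),\qquad W=(u_0\cdots u_m)^s,\qquad W_i=W/u_i .$$

Let $Q$ and $Q_i$ be the Newton polytopes of $W$ and $W_i$. Their affine hulls are translates of one linear space $S$, of dimension $k$ with $1\le k\le n$.

For $V\in\{W,W_0,\dots,W_m\}$ and $q$ in the affine hull of its Newton polytope, define

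$$B_V(q)=\left(\int_S\Big(\frac{e^{\langle q,\xi\rangle}}{V(e^\xi)}\Big)^{1/K}d\xi\right)^{-K}. \tag{2}$$

If $q$ lies in the relative interior of the polytope, the integrand decays exponentially and $B_V(q)>0$. Otherwise it is nondecreasing along some direction in $S$, the integral diverges, and $B_V(q)=0$. Restricting the integral to a ball shows that $B_V$ is bounded.

Write $B=B_W$ and $B_i=B_{W_i}$, and let

$$\mathcal A=\mathbb Z^n\cap\operatorname{ri}(2Q),\qquad \mathcal A_i=\mathbb Z^n\cap\operatorname{ri}(Q+Q_i).$$

We shall use the relations

$$\operatorname{ri}Q+\operatorname{ri}Q_i=\operatorname{ri}(Q+Q_i),\qquad \operatorname{ri}Q_i+A_i\subseteq\operatorname{ri}Q,\qquad \mathcal A_i+A_i\subseteq\mathcal A. \tag{3}$$

The multiplier, the cone of certificates and the approximation to $\mathcal G$ are

$$
\begin{aligned}
\Omega&=\sum_{\alpha\in\mathcal A_0}\Big(\int_Q B(p)\,B_0(\alpha-p)\,dp\Big)x^\alpha,\\
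\mathcal M_r&=\operatorname{conic}\big(\{x^\alpha\mid\alpha\in\mathcal A\}\cup\{x^\alpha f\mid 1\le i\le m,\ \alpha\in\mathcal A_i,\ f\in\mathcal F_i\}\big),\\
\mathcal H_{r,K}&=\{h\in\operatorname{span}\{x^a\mid a\in A_0\}\mid \Omega h\in\mathcal M_r\}.
\end{aligned}
$$

Here "conic" denotes finite nonnegative combinations. Every element of $\mathcal M_r$ has degree at most $2r(n+1)d$, and $\Omega$ depends only on $r$, $K$ and the envelopes.

For finite families $\mathcal F_i$, optimising over $\mathcal H_{r,K}$ is a linear problem. A matrix constraint as in Remark 1.3 contributes one positive semidefinite block, of the order of $G$, for each $\alpha\in\mathcal A_i$.

**Theorem 2.1.** *We have $\Omega\in\mathbb R_+[x]\setminus\{0\}$ and $\mathcal H_{r,K}\subseteq\mathcal G$. If a substitution $x_j\mapsto t_jx_j$ with $t\in\mathbb R^n_{++}$ is made in the envelopes and constraints, then $\Omega$ and $\mathcal H_{r,K}$ are transformed by the same substitution.*

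*Proof.* Let $P=Q/s$. The sum of $k+1$ affinely independent vertices of $P$ is an integer point of $\operatorname{ri}((k+1)P)$. The polytope $Q+Q_0$ is the sum of $(k+1)P$ and a lattice polytope, so $\mathcal A_0\neq\emptyset$. By (3), each $\alpha\in\mathcal A_0$ has a positive coefficient in $\Omega$. Hence $\Omega>0$ on $\mathbb R^n_{++}$, which gives the inclusion.

For the last statement, split $\log t$ into its components in $S$ and $S^\perp$. Translating the variable in (2) shows that $B_V(q)$ becomes $t^qB_V(q)$. The coefficient of $x^\alpha$ in $\Omega$ is therefore multiplied by $t^\alpha$. The cone $\mathcal M_r$ is transformed by the substitution as well. ∎

We now state the main result. Put $K_r=4+8\log r$.

**Theorem 2.2.** *There is an absolute constant $C$ such that the following hold for every $h$ dominated by $u_0$.*

i. *Suppose that $\varepsilon=C/r<1$. If for some $\lambda\ge0$ we have*
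$$\frac{h(x)}{u_0(x)}+\lambda v(x)>(1+\lambda)\varepsilon\qquad\text{for all }x\in\mathbb R^n_{++},$$
*then $h\in\mathcal H_{r,1}$.*

ii. *Suppose that $\varepsilon=C\log r/r<1$. If $h>\varepsilon u_0$ on $\mathcal Y(\varepsilon)$, then $h\in\mathcal H_{r,K_r}$.*

The proof occupies Sections 3 and 4. Taking $\lambda=0$ in part i, and then taking $h=-u_0$ with $\lambda$ large, gives two special cases.

**Corollary 2.3.** *Let $K=1$ and $\varepsilon=C/r<1$.*

i. *If $m=0$, then $\Omega h\in\mathbb R_+[x]$ for every $h$ dominated by $u_0$ with $h>\varepsilon u_0$ on $\mathbb R^n_{++}$.*

ii. *If $\inf v>\varepsilon$, then $-\Omega u_0\in\mathcal M_r$, which certifies that $\mathcal Y(0)$ is empty.*

*Remark 2.4.* The integrals need only be known approximately. Suppose that each coefficient of $\widetilde\Omega$ is within relative error $\eta$ of that of $\Omega$, and that $h$ is dominated by $u_0$. Then $\widetilde\Omega h-\Omega(h-\eta u_0)$ has nonnegative coefficients. Hence $h-\eta u_0\in\mathcal H_{r,K}$ implies $\widetilde\Omega h\in\mathcal M_r$.

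## 3 Estimates for the multiplier

### 3.1 Two lemmas on log-concavity

The first lemma is a standard dilation argument; compare [15].

**Lemma 3.1.** *Let $z$ have density proportional to $e^{-\Psi}$ on an open convex subset of $S$ containing $0$. Suppose that $\Psi$ is convex, differentiable and minimal at $0$. Then*

$$\mathbb E\,e^{\Psi(z)-\Psi(\theta z)}\le\theta^{-k}\quad(0<\theta<1),\qquad \mathbb E[\Psi(z)-\Psi(0)]\le\mathbb E\langle z,\nabla\Psi(z)\rangle\le k .$$

*Proof.* The first inequality follows from the substitution $z\mapsto\theta z$, which maps the domain into itself. Jensen's inequality then gives $\mathbb E[\Psi(z)-\Psi(\theta z)]\le k\log(1/\theta)$. The integrand is nonnegative, so we may divide by $1-\theta$ and apply Fatou's lemma as $\theta\to1$. The remaining inequality follows from convexity. ∎

**Lemma 3.2.** *There is an absolute constant $C_1$ with the following property. If $\log Z$ is a log-concave real random variable and $g=\exp\mathbb E\log Z$, then*

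$$g-\frac1{\mathbb E Z^{-1}}\le C_1(\mathbb EZ-g).$$

*Proof.* By homogeneity assume that $g=1$, so that $X=\log Z$ has mean zero. Put $\sigma=\mathbb E|X|$ and $X_+=\max(X,0)$. Since $\mathbb EX_+=\sigma/2$,

$$\mathbb EZ-1=\mathbb E(e^X-1-X)\ge\tfrac12\mathbb EX_+^2\ge\sigma^2/8 .$$

Let $b=eC_0\sigma$. If $b\le1/2$, Theorem 1.1(iii) gives

$$1-\frac{1}{\mathbb Ee^{-X}}\le \mathbb Ee^{-X}-1\le\sum_{j\ge2}b^j\le2b^2.$$

If $b>1/2$, the left side is at most $1\le4b^2$. Thus $C_1=32e^2C_0^2$ suffices. ∎

### 3.2 Averaging points

For $\xi\in S$ define probability vectors $\pi_i(\xi)$ by

$$\pi_{ia}(\xi)=c_{ia}e^{\langle a,\xi\rangle}/u_i(e^\xi)\qquad(a\in A_i).$$

Each $\log\pi_{ia}$ is concave. For $q\in\operatorname{ri}Q$, the convex function $\log W(e^\xi)-\langle q,\xi\rangle$ attains its minimum on $S$ at some $\xi_q$. Let $F_q\ge0$ be this function minus its minimum.

The vector $s\sum_{i,a}\pi_{ia}(\xi_q)a-q$ lies in $S$. By stationarity it is also orthogonal to $S$, so it is zero. It follows that

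$$F_q(\xi)=s\sum_{i=0}^m\ \sum_{a\in A_i}\pi_{ia}(\xi_q)\log\frac{\pi_{ia}(\xi_q)}{\pi_{ia}(\xi)} . \tag{4}$$

Each inner sum is a relative entropy and hence nonnegative.

**Lemma 3.3.** *Let $\xi$ be any integrable random vector in $S$, let $p\in\operatorname{ri}Q$, and put $\gamma_{ia}=\exp\mathbb E\log\pi_{ia}(\xi)$. For every $i$,*

$$1-\frac{\mathbb EF_p(\xi)}s\le\sum_a\gamma_{ia}\le1,\qquad \big\|\mathbb E\pi_i(\xi)-\pi_i(\mathbb E\xi)\big\|_1\le\frac{2\,\mathbb EF_p(\xi)}s .$$

*Proof.* Since $e^t\ge1+t$,

$$\gamma_{ia}\ge\pi_{ia}(\xi_p)\Big(1-\mathbb E\log\frac{\pi_{ia}(\xi_p)}{\pi_{ia}(\xi)}\Big).$$

Summing over $a$ and using (4) gives the lower bound. By Jensen's inequality, both probability vectors $\mathbb E\pi_i(\xi)$ and $\pi_i(\mathbb E\xi)$ are componentwise at least $(\gamma_{ia})_a$. This gives the other two bounds. ∎

### 3.3 Shifting an exponent

For $q\in\operatorname{ri}Q$ let $\rho_q$ be the probability measure on $S$ with density proportional to $e^{-F_q/K}$. Write $\mathbb E_q$ for expectation under $\rho_q$. Lemma 3.1, centred at $\xi_q$, gives

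$$\mathbb E_qF_q\le Kk. \tag{5}$$

Put $\beta_{ia}(q)=c_{ia}B_i(q-a)/B(q)$ and $\delta=(1+C_1)K/r$.

**Lemma 3.4.** *For all $q\in\operatorname{ri}Q$ and all $i$, we have $0\le\beta_{ia}(q)\le\mathbb E_q\pi_{ia}$ for $a\in A_i$, and $\sum_a\beta_{ia}(q)\ge1-\delta$.*

*Proof.* By (2), $\beta_{ia}(q)=(\mathbb E_q\pi_{ia}^{-1/K})^{-K}$, including when the expectation is infinite. Since $K\ge1$, the power mean inequality gives

$$1/\mathbb E_q\pi_{ia}^{-1}\le\beta_{ia}(q)\le\mathbb E_q\pi_{ia}.$$

Let $\xi$ have law $\rho_q$, and let $\zeta$ be an independent exponential variable of mean $K/s$. Put $\tau=\log u_i(e^\xi)+\zeta$. On the convex set $\{\tau\ge\log u_i(e^\xi)\}$, the pair $(\xi,\tau)$ has density proportional to

$$\exp\Big(\frac1K\Big(\langle q,\xi\rangle-s\tau-s\sum_{j\ne i}\log u_j(e^\xi)\Big)\Big),$$

so it is log-concave. Set

$$Z_a=\pi_{ia}(\xi)e^{-\zeta}=c_{ia}e^{\langle a,\xi\rangle-\tau},\qquad g_a=\exp\mathbb E\log Z_a.$$

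By Theorem 1.1(i), each $\log Z_a$ is log-concave. We have $g_a=\gamma_{ia}e^{-K/s}$, so Lemma 3.3 and (5) give

$$\sum_ag_a\ge1-\frac{K(k+1)}s\ge1-\frac Kr .$$

Finally, $Z_a\le\pi_{ia}(\xi)$ and $\sum_a\mathbb EZ_a\le1$. Lemma 3.2 now yields

$$\sum_a\beta_{ia}(q)\ge\sum_a\frac1{\mathbb EZ_a^{-1}}\ge\sum_ag_a-C_1\Big(1-\sum_ag_a\Big)\ge1-\delta .$$

∎

### 3.4 Splitting an exponent

For $p,q\in\operatorname{ri}Q$ put $T(p,q)=\mathbb E_qF_p\ge0$.

**Lemma 3.5.** *Fix $\alpha\in\operatorname{ri}(2Q)$. Let $p$ have density proportional to $B(p)B(\alpha-p)$, and put $q=\alpha-p$. Then*

$$\mathbb E\,\frac{T(p,q)}s\le\frac{4K}r,\qquad \mathbb P\Big(\frac{T(p,q)}s>\frac{8K}r\Big)\le e^{1-K/4}.$$

*Proof.* The function $\Phi=-\log B$ is a rescaled logarithmic Laplace transform. It is therefore smooth and convex on $\operatorname{ri}Q$, with $\nabla\Phi(q)=\mathbb E_q\xi$. The vector $z=(q-p)/2$ has density proportional to $e^{-\Psi}$, where

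$$\Psi(z)=\Phi(\alpha/2+z)+\Phi(\alpha/2-z)$$

is convex and even. Put

$$R=\langle z,\nabla\Psi(z)\rangle=\langle z,\mathbb E_q\xi-\mathbb E_p\xi\rangle.$$

The difference $F_p(\xi)-F_q(\xi)$ equals $2\langle z,\xi\rangle$ plus a constant. Together with (5), this gives

$$T(p,q)\le T(p,q)+T(q,p)=T(p,p)+T(q,q)+2R\le2Kk+2R . \tag{6}$$

Lemma 3.1 gives $\mathbb ER\le k$, and the first claim follows.

For the second, fix $z$ with $R\ge3K(k+1)$. Let $\xi$ and $\xi'$ be independent with laws $\rho_q$ and $\rho_p$. Then $X=\langle z,\xi-\xi'\rangle/K$ is log-concave with mean $R/K$. By (2),

$$\Psi((1-\eta)z)-\Psi(z)=K\log\mathbb Ee^{-\eta X}\qquad(0\le\eta\le2).$$

Taking $\eta=2$ shows that $\mathbb Ee^{-2X}=1$. Now take $\eta=1/(k+1)\le1/2$ and split the expectation according to whether $X<\mathbb EX$. Hölder's inequality and Theorem 1.1(ii) give

$$
\begin{aligned}
\mathbb Ee^{-\eta X}&\le(\mathbb Ee^{-2X})^{\eta/2}\,\mathbb P(X<\mathbb EX)^{1-\eta/2}+e^{-3}\\
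&\le(1-1/e)^{3/4}+e^{-3}<0.76<e^{-1/4}.
\end{aligned}
$$

Thus $\Psi(z)-\Psi((1-\eta)z)\ge K/4$ for every such $z$. By Lemma 3.1 and Markov's inequality,

$$\mathbb P\big(R\ge3K(k+1)\big)\le(1-\eta)^{-k}e^{-K/4}\le e^{1-K/4}.$$

Outside this event, (6) gives $T(p,q)\le8K(k+1)\le 8Ks/r$. ∎

## 4 Rounding the dual problem

We can now turn a functional which is nonnegative on $\mathcal M_r$ into a measure on points. We split a random exponent as $p+q$ and condition on $p$. This conditioning amounts to multiplying by a polynomial with nonnegative coefficients, so it preserves all the constraints.

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Suppose that $\varepsilon<1$, where either*

i. *$K=1$ and $\varepsilon=C/r$, or*

ii. *$K=K_r$ and $\varepsilon=C\log r/r$.*

*Let $L$ be a nonzero linear functional on $\operatorname{span}\{x^\alpha\mid\alpha\in\mathcal A\}$ which is nonnegative on $\mathcal M_r$. Then $L(\Omega u_0)>0$, and there is a probability measure $\mu$ on $\mathbb R^n_{++}$ such that*

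$$\left|\frac{L(\Omega h)}{L(\Omega u_0)}-\int\frac h{u_0}\,d\mu\right|\le\varepsilon\qquad\text{for all }h\text{ dominated by }u_0. \tag{7}$$

*In case i we have $\int v\,d\mu\le\varepsilon$. In case ii we have $\mu(\mathcal Y(\varepsilon))=1$.*

*Proof.* We have $K_r\le14\log r$, so $\delta<1$ in both cases if $C$ is large enough.

The numbers $y_\alpha=L(x^\alpha)$ are nonnegative and not all zero. Choose $(\alpha,p)\in\mathcal A\times\operatorname{ri}Q$ with density

$$y_\alpha B(p)B(\alpha-p)/J,$$

where $J>0$ is the normalising constant. Put $q=\alpha-p$, and then draw $\xi$ from $\rho_q$. Lemma 3.5 applies conditionally on $\alpha$, so its bounds also hold unconditionally.

For $f$ dominated by $u_i$ and $w\in\mathbb R^{A_i}$, write $f[w]=\sum_a(f_a/c_{ia})w_a$. Then

$$|f[w]|\le\|w\|_1,\qquad f[\pi_i(\xi)]=f(e^\xi)/u_i(e^\xi).$$

Define $G_{i,p}=\sum_{\alpha\in\mathcal A_i}B_i(\alpha-p)x^\alpha\in\mathbb R_+[x]$. Using (3) to change the index of summation,

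$$L(G_{i,p}f)=\sum_{\alpha\in\mathcal A}y_\alpha\sum_af_aB_i(\alpha-p-a)=\sum_{\alpha\in\mathcal A}y_\alpha B(\alpha-p)\,f[\beta_i(\alpha-p)], \tag{8}$$

where the terms with $\alpha-p\notin\operatorname{ri}Q$ are zero.

For $f\in\mathcal F_i$ the left side of (8) is nonnegative. Lemma 3.4 gives $\|\beta_i(q)-\mathbb E_q\pi_i\|_1\le\delta$. Hence, for every $p$ of positive marginal density,

$$f\big[\mathbb E(\pi_i(\xi)\mid p)\big]\ge-\delta\qquad(1\le i\le m,\ f\in\mathcal F_i). \tag{9}$$

Next, $\Omega=\int B(p)G_{0,p}\,dp$. So (8) gives $L(\Omega h)=J\,h[b]$, where $b=\mathbb E\beta_0(q)$. In particular $L(\Omega u_0)=J\|b\|_1\ge J(1-\delta)>0$. Both $b/\|b\|_1$ and $\mathbb E\pi_0(\xi)$ are within $\delta$ of $b$ in the 1-norm. Therefore

$$\left|\frac{L(\Omega h)}{L(\Omega u_0)}-h[\mathbb E\pi_0(\xi)]\right|\le2\delta . \tag{10}$$

We treat the two cases in turn.

i. Put $\xi(p)=\mathbb E(\xi\mid p)$, and let $\mu$ be the law of $e^{\xi(p)}$. Lemma 3.3, applied conditionally on $p$, gives for all $i$

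$$\big\|\mathbb E(\pi_i(\xi)\mid p)-\pi_i(\xi(p))\big\|_1\le\omega(p):=\frac2s\,\mathbb E(T(p,q)\mid p).$$

By Lemma 3.5, $\mathbb E\omega\le8/r$. By (9), $v(e^{\xi(p)})\le\delta+\omega(p)$, so $\int v\,d\mu\le\delta+8/r$. By (10), the error in (7) is at most $2\delta+8/r$.

ii. Let $\mathcal E$ be the event $T(p,q)/s\le8K/r$. Its complement has probability at most $e^{1-K_r/4}=r^{-2}$. Call $p$ *typical* if $\mathbb P(\mathcal E\mid p)\ge1-1/r$. By Markov's inequality, $p$ is typical with probability at least $1-1/r$.

For typical $p$ put $\xi(p)=\mathbb E(\xi\mid p,\mathcal E)$. Conditioning on $\mathcal E$ changes $\mathbb E(\pi_i(\xi)\mid p)$ by at most $2/r$ in the 1-norm. Lemma 3.3 therefore gives

$$\big\|\mathbb E(\pi_i(\xi)\mid p)-\pi_i(\xi(p))\big\|_1\le\frac{2+16K}r .$$

Let $\mu$ be the law of $e^{\xi(p)}$ given that $p$ is typical. By (9), $v\le\delta+(2+16K)/r$ holds $\mu$-almost surely. By (10), the error in (7) is at most $2\delta+(4+16K)/r$.

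All these bounds are at most an absolute constant times $K/r$, which completes the proof. ∎

*Proof of Theorem 2.2.* Suppose that $\Omega h\notin\mathcal M_r$. Since $\mathcal M_r$ is a convex cone in a finite-dimensional space, there is a nonzero functional $L$ which is nonnegative on $\mathcal M_r$ and has $L(\Omega h)\le0$. This does not require $\mathcal M_r$ to be closed. The measure from Theorem 4.1 then satisfies $\int(h/u_0)\,d\mu\le\varepsilon$.

In part i it follows that $\int(h/u_0+\lambda v)\,d\mu\le(1+\lambda)\varepsilon$, contrary to the hypothesis. In part ii the measure is carried by $\mathcal Y(\varepsilon)$, where $h/u_0>\varepsilon$, which is again a contradiction. ∎

## 5 Approximating polynomial optimisation problems

Throughout this section $K=K_r$ and $\varepsilon=C\log r/r<1$.

### 5.1 Problems that need not be bounded

Let $h_1$ be a polynomial and let $h_2\in\mathbb R_+[x]\setminus\{0\}$, for example $h_2=1$. Fix $\Lambda>0$ and take $u_0=|h_1|+\Lambda h_2$. Consider

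$$
\begin{aligned}
\operatorname{val}&=\inf\{h_1(x)/h_2(x)\mid x\in\mathcal Y(0)\},\\
\operatorname{val}(\varepsilon)&=\inf\{(h_1(x)-\varepsilon u_0(x))/h_2(x)\mid x\in\mathcal Y(\varepsilon)\},\\
\lambda_r&=\sup\{\lambda\mid h_1-\lambda h_2\in\mathcal H_{r,K_r}\}.
\end{aligned}
$$

**Theorem 5.1.** *We always have $\lambda_r\le\operatorname{val}$. If $-\Lambda<\operatorname{val}(\varepsilon)\le\Lambda$, then*

$$\operatorname{val}(\varepsilon)\le\lambda_r\le\operatorname{val}.$$

*Proof.* The upper bound follows from Theorem 2.1. If $-\Lambda\le\lambda<\operatorname{val}(\varepsilon)$, then $h_1-\lambda h_2$ is dominated by $u_0$ and exceeds $\varepsilon u_0$ on $\mathcal Y(\varepsilon)$. Theorem 2.2(ii) gives $\lambda\le\lambda_r$. ∎

In this range, the relaxation loses no more than a perturbation of the data of size $C\log r/r$ relative to the envelopes. In particular, $\lambda_r\to\operatorname{val}$ whenever $|\operatorname{val}|<\Lambda$ and $\operatorname{val}(\varepsilon)\to\operatorname{val}$ as $\varepsilon\to0$. The infimum need not be attained.

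### 5.2 Homogeneous problems on the closed orthant

Let $n\ge2$, and let $\mathcal Y_+$ be the set of points of $\mathbb R^n_+$ satisfying all the constraints.

**Theorem 5.2.** *Suppose that each $u_i$ is a form of positive degree containing all the monomials $x_j^{\deg u_i}$. Then every element of $\mathcal H_{r,K_r}$ is nonnegative on $\mathcal Y_+$. Every $h$ with exponents in $A_0$ which is positive on $\mathcal Y_+\setminus\{0\}$ lies in $\mathcal H_{r,K_r}$ for all large $r$.*

*Proof.* The Newton polytopes are multiples of the standard simplex. Each of $\mathcal A,\mathcal A_0,\dots,\mathcal A_m$ therefore consists of all strictly positive integer vectors with a given sum. Dividing a certificate by $x_1\cdots x_n$ gives an identity of the form (1), with the multiplier replaced by a form whose coefficients are all positive. This proves the first claim.

For the second, scale $h$ so that it is dominated by $u_0$. The functions $v$ and $h/u_0$ are homogeneous of degree zero and extend continuously to the standard simplex. By compactness, the hypothesis of Theorem 2.2(ii) holds for all small $\varepsilon$. ∎

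This covers the conic setting of [9] when finitely many of the cones there are nontrivial. For each such cone, take an envelope with all coefficients positive, and let $\mathcal F_i$ be the elements of the dual cone that it dominates.

The pure powers in Theorem 5.2 may have arbitrarily small coefficients at no cost in degree. This gives an effective Positivstellensatz on the closed orthant.

**Corollary 5.3.** *Let $h,f_1,\dots,f_m$ be forms of positive degrees summing to $d$. Suppose that $h(x)>\varepsilon|h|(x)$ for every $x\in\mathbb R^n_+\setminus\{0\}$ with $f_i(x)\ge-\varepsilon|f_i|(x)$ for all $i$. Then there is an identity*

$$gh=g_0+\sum_{i=1}^mg_if_i$$

*with terms of degree at most $2r(n+1)d$, where $g_0,\dots,g_m\in\mathbb R_+[x]$ and $g$ is a form with all coefficients positive.*

*Proof.* Put $f_0=h$ and $u_i=|f_i|+t\sum_jx_j^{\deg f_i}$. The hypothesis of Theorem 2.2(ii) holds for some $t>0$. Otherwise, counterexamples on the simplex would have a limit point as $t\to0$, contradicting the assumption. Now divide the certificate by $x_1\cdots x_n$. ∎

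In [9, Example 6.2] the level needed does not depend on a small parameter. Corollary 5.3 shows that, with a suitable multiplier, this happens for every family with fixed dimension and degrees that is uniformly robust to relative perturbations.

## 6 Lower bounds on the degree

The first result shows that the order $nd/\varepsilon$ in Corollary 2.3(i) is optimal.

**Theorem 6.1.** *Let $n,\ell\ge1$ be integers, let $0<\varepsilon\le1/200$, and put $u_0=\frac1n\sum_j(x_j^\ell+2)^2$. Suppose that $\Omega\in\mathbb R_+[x]\setminus\{0\}$ satisfies $\Omega h\in\mathbb R_+[x]$ for every $h$ dominated by $u_0$ with $h>\varepsilon u_0$ on $\mathbb R^n_{++}$. Then*

$$\deg\Omega>\frac{n\ell}2\Big\lfloor\frac1{200\varepsilon}\Big\rfloor .$$

*Proof.* We use only the polynomials

$$h_b=\frac{1-2\varepsilon}n\sum_j(x_j^\ell-b_j)^2+2\varepsilon u_0\qquad(b\in[0,2]^n),$$

which satisfy the conditions on $h$. Splitting the exponents of $\Omega$ into residue classes modulo $\ell$ reduces the claim to $\ell=1$.

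Put $M=\lfloor1/(200\varepsilon)\rfloor$ and

$$t_l=1+\min(l/M,1),\qquad \psi(\alpha)=\prod_{j=1}^n\ \prod_{0\le l<\alpha_j}t_l.$$

For each $\alpha\in\mathbb N^n$, take the coefficient of $x^\alpha$ in $n\Omega h_b$ with $b_j=t_{\alpha_j}$. Multiply it by $\psi(\alpha)$ and sum over $\alpha$. Collecting the terms in each $\Omega_\alpha$ gives

$$0\le\sum_\alpha\Omega_\alpha\psi(\alpha)\sum_j\Big((1-2\varepsilon)\,t_{\alpha_j}(t_{\alpha_j}-t_{\alpha_j+1})+2\varepsilon\,(t_{\alpha_j}t_{\alpha_j+1}+4t_{\alpha_j}+4)\Big).$$

If $\deg\Omega\le nM/2$, every exponent of $\Omega$ has at least $n/2$ entries below $M$. Each inner sum is then at most $-n/(4M)+32\varepsilon n<0$, a contradiction. ∎

The second result shows that the sum of the degrees cannot be replaced by their maximum, even if the multiplier is chosen freely.

**Theorem 6.2.** *Let $m\ge3$, $\ell\ge1$ and $0<\varepsilon\le1/18$. There are univariate envelopes $u_1,\dots,u_m$ of degree $2\ell$, and infinite families $\mathcal F_i$ with $v\ge\varepsilon$ everywhere, for which the following holds. In every identity*

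$$-\Omega=g_0+\sum_jg_jf_j,\qquad \Omega,g_j\in\mathbb R_+[x],\quad \Omega\ne0,\quad f_j\in\bigcup_i\mathcal F_i,$$

*some $g_jf_j$ has degree greater than $(m-2)\ell/(18\varepsilon)$.*

*Proof.* Put $w=x^\ell$, $\eta=9\varepsilon$ and $u_i=(w+2^i)^2$. Let $\mathcal F_i$ contain $(w-b)^2-\eta b^2$ for all $b\in[2^{i-1},2^i]$. Add $w-2$ to $\mathcal F_1$ and $4^{m-1}-w^2$ to $\mathcal F_m$.

For $1\le w\le2^m$, the choice $b=w$ gives $v\ge\eta/9=\varepsilon$. For other $w>0$, the two added constraints give $v\ge1/9$.

Put $\kappa=1/(1-\eta)$, and define $L(x^\alpha)=2^l\kappa^{l(l-1)/2}>0$, where $l=\lfloor\alpha/\ell\rfloor$. Writing $t=2\kappa^l$, the ratio $L(x^\alpha f)/L(x^\alpha)$ for the three types of constraint equals

$$\kappa(t-b/\kappa)^2,\qquad t-2,\qquad 4^{m-1}-\kappa t^2$$

respectively. The first two are nonnegative. Since $\kappa\le2^{2\eta}$, so is the third when $l+1\le(m-2)/(2\eta)$. If all the degrees were within the stated bound, $L$ would be negative on the left side of the identity and nonnegative on the right. ∎

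For $\ell=1$ this functional is integration against a log-normal distribution. The bound then persists when $g_0$ may be any polynomial nonnegative on $\mathbb R_+$. Thus redundant positive semidefinite constraints of the kind used in [9, Subsection 5.2] do not avoid it.

## 7 Examples

**Example 7.1 (No scaling suffices).** For $t\ge1$ let

$$h=(1-tx+t^2x^2)(t^2-tx+x^2),\qquad u_0=|h| .$$

Since $1-y+y^2\ge(1+y+y^2)/3$, we have $h\ge u_0/9$ for $x>0$. Corollary 2.3 gives a certificate whose degree is bounded independently of $t$.

Now suppose that $(1+cx)^Nh\in\mathbb R_+[x]$ for some $c>0$. The coefficients of $x$ and $x^{N+3}$ give $Nc\ge t$ and $N\ge ct$. Hence $N\ge t$ for every scaling $c$. Looking at the two lowest coefficients also shows that no fixed multiplier works for all $t$, so some dependence on the envelope is necessary.

**Example 7.2 (Powers of the envelope do not suffice).** For $d\ge2$ let

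$$h=1-x/2+x^d,\qquad u_0=1+x+x^d .$$

Since $x\le1+x^d$ for $x>0$, we have $h\ge u_0/4$ there, and degree $O(d)$ suffices. However, for $N\le d-2$ the coefficient of $x^{N+1}$ in $u_0^Nh$ is $-1/2$. A multiplier $u_0^N$ therefore needs degree at least $d(d-1)$.

**Example 7.3 (An infimum that is not attained).** The infimum of

$$h_1=x_1+(1-x_1x_2)^2$$

over $\mathbb R^2_{++}$ is $0$. For all $N$ and $\lambda$, the coefficient of $x_1x_2^{N+1}$ in $(1+x_1+x_2)^N(h_1-\lambda)$ is $-2$. After homogenisation, (1) therefore gives no finite lower bound.

With $h_2=1$ and $\Lambda=1$, minimising a quadratic in $x_1x_2$ gives

$$\operatorname{val}(\varepsilon)=-\varepsilon-\frac{4\varepsilon}{1-\varepsilon}.$$

By Theorem 5.1, the linear programming bounds $\lambda_r$ converge to $0$ at the rate $O(\log r/r)$.

## 8 Relation to previous work

### 8.1 Pólya's theorem

For $m=0$ and $u_0=(x_1+\dots+x_n)^d$, Pólya's multiplier works in degree $O(d^2/\varepsilon)$, by Powers and Reznick [21]. The sampling bound of Diaconis and Freedman [7] gives degree $O(nd/\varepsilon)$. Corollary 2.3(i) extends the latter order to every envelope. For this classical envelope and $K=1$, the integral in (2) is a Dirichlet integral, and $B(q)$ is proportional to $1/\prod_j\Gamma(q_j)$, a shifted multinomial coefficient.

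Handelman [13] characterised the polynomials having a multiple with nonnegative coefficients, and Einsiedler and Tuncel [11] treated ideals. Baldi, Sinn, Telek and Weigert [2] prove toric versions of Pólya's theorem, using multipliers that include powers of a sum of monomials. Example 7.2 shows that powers of the sum of the monomials of $h$ cannot attain our bound.

### 8.2 Degree bounds with constraints

Mai, Magron, Lasserre and Toh [17] obtain degree $O(\varepsilon^{-c})$ for certificates of the form (1), when the feasible set has nonempty interior. Heijmans-Kuryatnikova, Vera and Zuluaga [14] obtain degree $O(\varepsilon^{-2\ell})$ for linear hierarchies on compact sets, where $\ell$ is a Łojasiewicz exponent.

To compare, suppose in the setting of Theorem 5.2 that $\mathcal Y_+$ meets the standard simplex $\Delta$. Suppose also that $\operatorname{dist}(x,\mathcal Y_+\cap\Delta)^\ell=O(v(x))$ on $\Delta$, with $\ell\ge1$. If $h$ is dominated by $u_0$ and $h\ge\varepsilon u_0$ on $\mathcal Y_+$, then

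$$h/u_0\ge\varepsilon-O(v^{1/\ell})\ge\varepsilon/2-O(\varepsilon^{1-\ell})\,v .$$

Theorem 2.2(i) then gives degree $O(\varepsilon^{-\ell})$. This halves the exponent in [14], although our certificate has a multiplier and theirs do not.

Optimal rates for sum-of-squares hierarchies on compact sets have been announced in [22]. They are faster for a fixed instance, but use blocks of growing order and have instance-dependent constants.

### 8.3 Tropical results and sources of the method

Grigoriev and Podolskii [12] and Akian, Béreau and Gaubert [1] linearise tropical polynomial systems at a degree independent of the coefficients. Their results suggested seeking a real analogue governed by Newton polytopes.

The integrals in (2) are Mellin transforms of the kind studied by Nilsson and Passare [18]. For $K=1$ their reciprocals are coefficients of a toric Bergman kernel. Bergman kernels were used to prove positivity theorems by Catlin and D'Angelo [6].

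The function $-\log B$ is closely related to the entropic barrier of Bubeck and Eldan [5]. Rounding by conditioning is familiar from de Finetti theorems and from Barak, Raghavendra and Steurer [4]. The weights $\pi_i$ and identity (4) are standard for exponential families [3].

## 9 Conclusions

Changing the multiplier in the Dickinson–Povh certificate gives a hierarchy that is linear in the polynomial being certified, preserves the order of conic blocks, and is invariant under scalings. Measured relative to the envelopes, its error at level $r$ is $O(\log r/r)$ with an absolute constant.

We have not determined whether the logarithm in Theorem 2.2(ii) is necessary. Our lower bounds treat many variables and many envelopes separately, and the second uses infinite families of constraints. We have also not optimised $C$ or tested the hierarchy numerically. An implementation would need to approximate the coefficients of $\Omega$, for which Remark 2.4 gives the required accuracy.
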